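# A fourth-root query law for selecting the steepest hyperparameter of a Gaussian Process model

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum gradient method of Hu, Li, Zhang and Jin trains a Gaussian Process (GP) model one partial derivative at a time, so its cost is linear in the number $d$ of hyperparameters. We determine how far this cost can be reduced for the basic step of greedy coordinate descent: finding and estimating the largest partial derivative of the log marginal likelihood, to normalized accuracy $\varepsilon$. We use block-encoding oracles, standardized labels and noise variance $\sigma^2$. Let $Q_*=\min\{d^{1/4}/\varepsilon,\,1/\varepsilon^2\}$. Up to logarithmic factors, the task can be solved with $Q_*$ label queries, $Q_*/\sigma^2$ covariance queries and $\sqrt d\,Q_*$ derivative queries. For $\sigma^2\le 1/10$, small $\varepsilon$ and at least $\varepsilon^{-7}$ data points, we prove that the first two counts are optimal in the worst case, again up to logarithmic factors. The same fourth-root law governs the number of state preparations needed to select the largest of $d$ expectation values, and it improves on Grover search over amplitude estimation. All bounds count queries, not gates.

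## 1 Introduction

Gaussian Process Regression (GPR) is usually trained by maximizing the log marginal likelihood (LML) over the hyperparameters of a covariance kernel [2]. The number $d$ of hyperparameters can be large. Automatic relevance determination uses one length-scale per feature, and multiple kernel learning uses one weight per kernel. In classical training, all $d$ partial derivatives share one factorization of the covariance matrix.

Such sharing is harder on a quantum computer, because a linear solver returns a state that is disturbed when it is used. Zhao et al. [3] gave a quantum algorithm for the value of the LML, and Hu, Li, Zhang and Jin [1] gave one for its derivatives. The latter uses a label oracle $O_{\mathbf y}$ and block-encodings $O_K$, $O_{dK}$ of the covariance matrix and its derivatives. It repeats the matrix inversion for each hyperparameter. Its authors name large $d$ as a limitation and suggest coordinate descent as a possible remedy. A separate limitation, the conditioning of kernel matrices, is studied in [4].

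We consider the problem of finding the steepest coordinate and its slope to accuracy $\varepsilon$. This supplies both a greedy update and a stopping test. Two known approaches apply.

- Maximum finding [5] over amplitude estimation uses $\tilde O(\sqrt d/\varepsilon)$ linear solves. The square root is optimal when the estimators are black boxes [6]. Estimating all $d$ values jointly [7] takes the same number of solves.
- The quantum OR lemma [8, 9] reuses $\tilde O(1/\varepsilon^2)$ copies of the solution state. With access to copies only, the problem is called best observable selection in [10].

The best earlier lower bound that we know, when the preparation circuit and its inverse are available, is $\Omega(1/\varepsilon)$ [11].

We show that the answer, up to logarithmic factors, is
$$Q_*=\min\Big\{\frac{d^{1/4}}{\varepsilon},\ \frac1{\varepsilon^2}\Big\}.$$
For example, at $d=\varepsilon^{-2}$ both earlier methods need $\varepsilon^{-2}$ solves, while $Q_*=\varepsilon^{-3/2}$. Table 1 lists the counts for each oracle. The saving in label and covariance queries is paid for by more derivative queries than maximum finding uses. The total over all three oracles is still optimal when $d\le\sigma^{-4}$.

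**Table 1.** Queries for selecting the steepest coordinate, with logarithmic factors omitted. The lower bounds require $\sigma^2\le1/10$, small $\varepsilon$ and $N\ge\varepsilon^{-7}$ data points.

| Method | $O_{\mathbf y}$ | $O_K$ | $O_{dK}$ |
|---|---|---|---|
| Hu et al. [1], on every coordinate | $d/\varepsilon$ | $d/(\sigma^2\varepsilon)$ | $d/\varepsilon$ |
| With maximum finding | $\sqrt d/\varepsilon$ | $\sqrt d/(\sigma^2\varepsilon)$ | $\sqrt d/\varepsilon$ |
| With the OR lemma | $1/\varepsilon^2$ | $1/(\sigma^2\varepsilon^2)$ | $\sqrt d/\varepsilon^2$ |
| Upper bound (Theorem 5) | $Q_*$ | $Q_*/\sigma^2$ | $\sqrt d\,Q_*$ |
| Lower bound (Theorem 8) | $Q_*$ | $Q_*/\sigma^2$ | not claimed |

The algorithm is a solution to the adversary bound for general oracles [14], implemented as in [15]. It hides the relevant coordinate in a random list, an idea from element distinctness and learning graphs [12, 13]. Our addition is an identity that makes this idea work for expectation values of noncommuting observables. The lower bound purifies a random table as in [17] and starts from the rotation used by Belovs [16], which alone gives $\Omega(1/\varepsilon)$. We multiply that rotation by a truncated exponential weight. The value $Q_*=d^{3/4}$ at $d=\varepsilon^{-2}$ parallels the approximate degree of surjectivity [20, 21], although we do not use that result.

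Section 2 states the model and the problem. Section 3 constructs the algorithm. Section 4 proves the upper and lower bounds, and Section 5 discusses what remains open.

## 2 GPR and coordinate selection

### 2.1 Overview of the model

Let $\mathbf y\in\mathbb R^N$ be the labels, where $N$ is a power of two. Let $K(\theta)=K_f(\theta)+\sigma^2I$ be their covariance matrix, with $\theta\in\mathbb R^d$, and put $K_j=\partial K/\partial\theta_j$. The LML $\mathcal L$ satisfies
$$\frac{\partial\mathcal L}{\partial\theta_j}=\frac12\,\mathbf y^\top K^{-1}K_jK^{-1}\mathbf y-\frac12\operatorname{tr}(K^{-1}K_j).$$
We adopt the model of [1], with standardized labels and an index register for the derivatives.

**Assumption 1 (Normalization).** On the parameter domain, $\sigma^2I\preceq K\preceq I$ and $\|K_j\|\le1$ for all $j$. The labels satisfy $\|\mathbf y\|^2=N$.

**Assumption 2 (Oracles).** The unitary $O_{\mathbf y}$ maps $|0\rangle$ to $\hat y=\mathbf y/\sqrt N$. The unitary $O_K$ block-encodes $K(\theta)$, controlled on $\theta$. The unitary $O_{dK}$ block-encodes $K_j(\theta)$, controlled on $j$ and $\theta$. Inverse and controlled queries are allowed.

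### 2.2 Selecting a coordinate

At a given point $\theta$, define the normalized gradient
$$g_j=\frac{2\sigma^4}{N}\frac{\partial\mathcal L}{\partial\theta_j}=\sigma^4\,\hat y^\top K^{-1}K_jK^{-1}\hat y-\frac{\sigma^4}{N}\operatorname{tr}(K^{-1}K_j).\tag{2.1}$$
Up to a factor bounded above and below by constants, $g_j$ is the inner product that is estimated in [1].

The **selection problem** asks for an index $j$ and a number $\hat g$ such that, with probability at least $2/3$,
$$|g_j|\ge\|g\|_\infty-\varepsilon\qquad\text{and}\qquad|\hat g-g_j|\le\varepsilon .$$
For $d=1$ this is the estimation of one derivative. The notation $\tilde O$ and $\tilde\Theta$ hides polylogarithmic factors in $d$, $N$, $1/\sigma$ and $1/\varepsilon$.

## 3 Quantum algorithm

We first recall how an algebraic factorization yields a query algorithm. We then write the derivatives as expectation values in one common vector, construct a threshold test for their maximum, and iterate the test.

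### 3.1 From factorizations to circuits

An *input* $x$ is a triple $(O^1_x,O^2_x,O^3_x)=(O_{\mathbf y},O_K,O_{dK})$ of oracles at the given $\theta$. Let $\mathcal X$ and $\mathcal Z$ be sets of inputs. We consider functions $H(x,z)$ on $\mathcal X\times\mathcal Z$ whose values are scalars, vectors or operators.

A scalar function has **size** at most $s$ if $H(x,z)=\langle p_x,q_z\rangle$ for Hilbert space vectors with $\sup\|p_x\|\,\sup\|q_z\|\le s$. A function has **cost** $(a,b)$ if
$$H(x,z)=\sum_{r=1}^3L^r_x\big((O^r_x-O^r_z)\otimes I\big)R^r_z,\qquad \sup_x\|L_x^r\|\,\sup_z\|R_z^r\|\le c_r,$$
where $(c_1,c_2,c_3)=(a,\,a/\sigma^2,\,b)$. These are the $\gamma_2$ norm and the relative $\gamma_2$ norm of [14], with the three oracles counted separately.

Direct sums and tensor products of factorizations give three rules.

1. Sizes and costs are subadditive under sums and integrals. Multiplication by a scalar function of size $s$ multiplies a size or a cost by at most $s$.
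2. If every $H_\omega$ has cost $(a,b)$, then $\mathbb E_\omega\,U_x(\omega)H_\omega(x,z)W_z(\omega)$ has cost
$$(a,b)\cdot\sup_x(\mathbb E\|U_x\|^2)^{1/2}\,\sup_z(\mathbb E\|W_z\|^2)^{1/2}.$$
The same holds for sizes.
3. Suppose $\mathcal X$ is partitioned into $n$ classes $\mathcal X_j$. A size or cost bound that holds on each $\mathcal X_j\times\mathcal Z$ holds on $\mathcal X\times\mathcal Z$ after multiplication by $\sqrt n$.

Rule 3 is Rule 2 with a uniform index $j$ and $U_x(j)=n\mathbf 1[x\in\mathcal X_j]$. It corresponds to Grover search.

**Lemma 3** ([14, 15]). *If the constant function $1$ has cost $(a,b)$ with $a,b\ge1$, then $\mathcal X$ can be distinguished from $\mathcal Z$ with bounded error using $O(a)$, $O(a/\sigma^2)$ and $O(b)$ queries to $O_{\mathbf y}$, $O_K$ and $O_{dK}$.*

Appendix A gives a short proof.

### 3.2 Derivatives as expectation values

Let $\Phi=N^{-1/2}\sum_i|i\rangle|i\rangle$, and define
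$$\psi=\frac1{\sqrt3}\begin{pmatrix}\sigma^2K^{-1}\hat y\\ \Phi\\ \sigma^2(K^{-1}\otimes I)\Phi\end{pmatrix},\qquad A_j=K_j\oplus\left(-\frac{\sigma^2}2\begin{pmatrix}0&K_j\otimes I\\K_j\otimes I&0\end{pmatrix}\right).$$
The dimension is $D=N+2N^2$. We have $\|\psi\|\le1$, $\|A_j\|\le1$ and
$$s_j:=\psi^\dagger A_j\psi=g_j/3 .$$

For two inputs put $\Delta=\psi_x-\psi_z$. The construction needs only the following facts about the oracles:
$$\Delta\text{ and }\Delta^\dagger\text{ have cost }(2,0),\qquad A_j^x-A_j^z\text{ has cost }(0,1).\tag{3.1}$$
The second holds because $K_j$ is a block of $O_{dK}$. For the first, the identity
$$\sigma^2(K_x^{-1}-K_z^{-1})=-\sigma^2K_x^{-1}(K_x-K_z)K_z^{-1}$$
shows that its left side has cost $(1,0)$. So do
$$\hat y_x-\hat y_z=(O^1_x-O^1_z)|0\rangle,\qquad(\hat y_x-\hat y_z)^\dagger=-\langle0|O_x^{1\dagger}(O^1_x-O^1_z)O_z^{1\dagger}.$$
Now apply the product rule $U_xW_x-U_zW_z=U_x(W_x-W_z)+(U_x-U_z)W_z$ to the components of $\psi$ and $\psi^\dagger$.

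### 3.3 The threshold test

Take any $n$ of the observables $\pm A_j$ and rename them $A_1,\dots,A_n$. For $\tau\in\mathbb R$ and $0<\eta\le1$, let
$$\mathcal X=\{x:\max_js_j^x\ge\tau+\eta\},\qquad\mathcal Z=\{z:\max_js_j^z\le\tau\}.$$
For $x\in\mathcal X$ fix an index $j(x)$ with $s^x_{j(x)}\ge\tau+\eta$. This partitions $\mathcal X$ into classes $\mathcal X_j$.

The direct expansion of $s_j^x-s_j^z$ contains the term $\Delta^\dagger A^z_j\psi_z$. Its right factor depends on $j$, so Rule 3 charges $\sqrt n$ for it. Identity (3.6) below removes this term. The remaining dependence on $j$ is hidden in a random list of length $k$, which reduces the charge to $\sqrt{n/k}$. Random signs let us prepare the list at a cost of about $\sqrt k$.

**Proposition 4.** *Let $1\le k\le n$, $V=\eta^{-1}\ln(8n)$ and $R\ge12V\sqrt{k\ln(512nD)}$. Then the constant function $1$ on $\mathcal X\times\mathcal Z$ has cost $(a,b)$ with*
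$$a=O\big(R+V\sqrt{n/k}\big),\qquad b=O\big(kV+\sqrt n\,V(1+kV/R)\big).$$

*Proof.* An *item* is a triple $(j,t,v)$. In a random item the three entries are independent, $j$ is uniform on $\{1,\dots,n\}$, and $t$ and $v$ have densities
$$\pi_1(t)=\frac{2\eta}{\pi(1+\eta^2t^2)^2}\ \text{ on }\mathbb R,\qquad\pi_2(v)=\frac1{4\sqrt{V|v|}}\ \text{ on }[-V,V].$$
Both densities are even, and $\mathbb Et^2=\eta^{-2}$.

For a list $\omega$ of items $(j_i,t_i,v_i)$, put
$$B_x=\sum_iv_iA^x_{j_i},\qquad T_x=\sum_it_iA^x_{j_i}.$$
When $\|B_x\|\le R/2$, put $M_x=(RI+B_x)^{1/2}$ and $w_x=M_x\psi_x$. When this condition holds for both $x$ and $z$, define
$$\Theta=\psi_x^\dagger T_x\psi_x-\psi_z^\dagger T_z\psi_z,\qquad\Xi=\|w_x\|^2+\|w_z\|^2-2w_x^\dagger w_z,\qquad G_\omega=e^{i\Theta-\Xi}.$$
Otherwise set $G_\omega=0$. The function $G_\omega$ does not depend on the order of the list.

The vectors $e^{-\|w\|^2}\bigoplus_{m\ge0}(\sqrt2\,w)^{\otimes m}/\sqrt{m!}$ have unit norm, and their inner products are $e^{-\Xi}$. Hence $G_\omega$ has size at most $1$. So does $e^{\lambda(i\Theta-\Xi)}$ for every $\lambda\ge0$.

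Now let $\omega$ consist of $k$ independent random items, and put $e_x=\mathbf 1[\|B_x\|\le R/4]$. We use the matrix Hoeffding inequality [18, Theorem 1.3]. It states that a sum of $k$ independent centered Hermitian $D\times D$ matrices, each of norm at most $V$, has norm at least $u$ with probability at most $2De^{-u^2/(8kV^2)}$. Therefore, for every input,
$$\Pr[e_x=0]\le p:=\frac1{256n}.\tag{3.2}$$
We split the constant function as
$$1=\mathbb E(1-e_xe_z)+\mathbb E\,e_xe_z(1-G_\omega)+\mathbb E\,e_xe_zG_\omega.\tag{3.3}$$
Since $1-e_xe_z=(1-e_x)+e_x(1-e_z)$, Rule 2 shows that the first term has size at most $2\sqrt p\le1/8$.

**Step 1: preparing the list.** Let $Y=M_x-M_z$. It solves $M_xY+YM_z=B_x-B_z$, so
$$Y=\int_0^\infty e^{-uM_x}(B_x-B_z)e^{-uM_z}\,du.\tag{3.4}$$
The spectra of $M_x$ and $M_z$ lie in $[\sqrt{R/2},\sqrt{3R/2}]$. Thus $Y$ has cost $(0,O(kV/\sqrt R))$ for lists of length at most $k+1$.

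We have
$$1-G_\omega=(\Xi-i\Theta)\int_0^1e^{\lambda(i\Theta-\Xi)}\,d\lambda,$$
and the integral has size at most $1$. Moreover,
$$\begin{aligned}\Xi&=w_x^\dagger(M_x\Delta+Y\psi_z)-(\Delta^\dagger M_z+\psi_x^\dagger Y)w_z,\\ \Theta&=(T_x\psi_x)^\dagger\Delta+\Delta^\dagger T_z\psi_z+\psi_x^\dagger(T_x-T_z)\psi_z.\end{aligned}$$
The first line has cost $(O(R),O(kV))$. For the second line, the $t_i$ are independent and centered, so $\mathbb E\|T\psi\|^2\le k/\eta^2$ for every input. Also $\mathbb E\sum_i|t_i|\le k/\eta$. By Rules 1 and 2, the contribution of $\Theta$ has cost $(O(\sqrt k/\eta),O(k/\eta))$. The second term of (3.3) therefore has cost $(O(R),O(kV))$.

**Step 2: inserting the large coordinate.** Let $j=j(x)$ and $\delta=s_j^x-s_j^z\ge\eta$. For $0\le v\le V$, append one item to the list and put
$$f(v)=e^{-v\delta}\,G_{\omega+(j,0,v)}.$$
Since $e^{-v\delta}=e^{-v(s_j^x-\tau)}e^{v(s_j^z-\tau)}$, the function $f(v)$ has size at most $e^{-v\eta}$ on $\mathcal X_j\times\mathcal Z$.

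Suppose $e_x=e_z=1$. As $V\le R/4$, the extended list satisfies $\|B_x\|,\|B_z\|\le R/2$. Let a prime denote $\partial/\partial v$ for the extended list. Then $f'=-(\delta+\Xi')f$, and so
$$G_\omega=f(0)=f(V)+\int_0^V(\delta+\Xi')f(v)\,dv.\tag{3.5}$$
To compute $\Xi'$, write
$$\Xi=\psi_x^\dagger M_x^2\psi_x+\psi_z^\dagger M_z^2\psi_z-2\psi_x^\dagger M_x^2\psi_z+2\psi_x^\dagger M_xY\psi_z$$
and use $(M^2)'=A_j$. When $\delta$ is added, the term $s_j^z$ cancels:
$$\delta+\Xi'=2\psi_x^\dagger A_j^x\Delta+2\psi_x^\dagger(M_xY)'\psi_z.\tag{3.6}$$
Hence the third term of (3.3) equals
$$\mathbb E\,e_xe_zf(V)\;+\;2\,\mathbb E\,e_xe_z\int_0^V\psi_x^\dagger(M_xY)'\psi_z\,f(v)\,dv\;+\;2\big(\psi_x^\dagger A^x_{j(x)}\Delta\big)J,\tag{3.7}$$
where
$$J=\mathbb E\,e_xe_z\int_0^Vf(v)\,dv.$$

By Rule 3, the first term of (3.7) has size at most $\sqrt n\,e^{-V\eta}\le1/8$.

For the second term, differentiate the equation for $Y$:
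$$M_xY'+Y'M_z=(A_j^x-A_j^z)-M_x'Y-YM_z'.$$
The equation $MM'+M'M=A_j$ gives $\|M'\|=O(R^{-1/2})$. On $\mathcal X_j\times\mathcal Z$, the right side above therefore has cost $(0,O(1+kV/R))$. Solving for $Y'$ as in (3.4) multiplies this cost by $O(R^{-1/2})$. It follows that $(M_xY)'=M_x'Y+M_xY'$ has cost $(0,O(1+kV/R))$. By Rules 1 and 3, the second term of (3.7) has cost
$$\big(0,\ O(\sqrt n\,V(1+kV/R))\big).$$

In the last term of (3.7), the function $\psi_x^\dagger A^x_{j(x)}\Delta$ has cost $(2,0)$ on all of $\mathcal X\times\mathcal Z$, because $j(x)$ appears only in the left factor. It remains to bound the size of $J$.

**Step 3: hiding the inserted item.** We show that $J$ has size $O(V\sqrt{n/k})$. Let $J_0$ be $J$ with the factor $e_z$ deleted. By (3.2) and Rules 2 and 3, the difference $J_0-J$ has size at most $V\sqrt{np}\le V$.

Fix a smooth function $\zeta$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. For $v>0$, the function $h_v(u)=e^{-vu}\zeta(u/\eta)$ is a Schwartz function. Write $h_v(u)=\int\hat h_v(t)e^{itu}\,dt$. Since $\delta\ge\eta$ and $G_{\omega+(j,t,v)}=e^{it\delta}G_{\omega+(j,0,v)}$, we get
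$$f(v)=\int\hat h_v(t)\,G_{\omega+(j,t,v)}\,dt.$$
Thus $J_0=\mathbb E\,e_x(\omega)\rho_x(\iota)G_{\omega+\iota}$, where $\iota$ is one more random item and
$$\rho_x(j,t,v)=n\,\mathbf 1[j=j(x),\ v>0]\,\frac{\hat h_v(t)}{\pi_1(t)\pi_2(v)}.$$

By Plancherel's identity,
$$\int\frac{|\hat h_v|^2}{\pi_1}\,dt=\frac{\|h_v-\eta^2\partial_u^2h_v\|_{L^2}^2}{4\eta}=O\Big(\frac{(1+v\eta)^4e^{-v\eta}}{v\eta}\Big)=O\Big(\frac1{v\eta}\Big).$$
Consequently
$$\mathcal I:=\int_0^V\!\!\int\frac{|\hat h_v|^2}{\pi_1\pi_2}\,dt\,dv=O(V/\eta)=O(V^2).$$
We have $\mathbb E|\rho_x|^2=n\mathcal I$. By Cauchy–Schwarz, $\mathbb E|\rho_x|=\iint|\hat h_v|\le\sqrt{\mathcal I}$.

Let $\tilde\omega$ be a random list of $k+1$ items. Since $G_{\tilde\omega}$ ignores their order,
$$J_0=\mathbb E\,\bar\rho_x(\tilde\omega)\,G_{\tilde\omega},\qquad\bar\rho_x(\tilde\omega)=\frac1{k+1}\sum_{i=1}^{k+1}e_x(\tilde\omega\setminus i)\,\rho_x(\tilde\omega_i).$$
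Here $|\bar\rho_x|$ is at most the average of $k+1$ independent copies of $|\rho_x|$. Hence
$$\mathbb E|\bar\rho_x|^2\le\Big(\frac n{k+1}+1\Big)\mathcal I.$$
Rule 2 shows that $J_0$ has size $O(V\sqrt{n/k})$, as claimed.

Collecting the terms gives $1=H+E$, where $H$ has the stated cost and $E$ has size at most $1/4$. Then $1=H\sum_{m\ge0}E^m$ pointwise, and the series has size at most $4/3$. ∎

### 3.4 Iteration

The threshold test estimates the largest expectation in any set of the observables. A correct answer certifies either that the maximum exceeds $\tau$ or that it is below $\tau+\eta$. If the maximum lies in a known interval of length $l$, we center $[\tau,\tau+\eta]$ in that interval, and the test reduces the length to $(l+\eta)/2$. After $O(\log(2/\eta))$ tests, the midpoint is within $\eta$ of the maximum.

**Algorithm 1** (Selection of the steepest coordinate).

1. Set $\eta=\varepsilon/(6\lceil\log_22d\rceil)$ and $\mathcal S=\{\pm A_1,\dots,\pm A_d\}$.
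2. While $|\mathcal S|>1$, split $\mathcal S$ into two nearly equal halves. Estimate the maximum in each half to within $\eta$, and keep the half with the larger estimate.
3. Let $\pm A_j$ be the remaining observable and $\hat s$ its estimate. Output $j$ and $\hat g=\pm3\hat s$.

## 4 Query complexity analysis

We begin with the cost of Algorithm 1.

**Theorem 5 (upper bound).** *Under Assumptions 1 and 2, for $0<\varepsilon\le1$, the selection problem can be solved with $\tilde O(Q_*)$ queries to $O_{\mathbf y}$, $\tilde O(Q_*/\sigma^2)$ queries to $O_K$, and $\tilde O(\sqrt d\,Q_*)$ queries to $O_{dK}$.*

*Proof.* Algorithm 1 makes polylogarithmically many tests. With majority voting, all their certificates are correct with probability at least $2/3$. Each round then lowers the maximum over $\mathcal S$ by at most $2\eta$. There are at most $\lceil\log_22d\rceil$ rounds and $g_j=3s_j$, so the output is valid. It remains to bound the cost of one test on $n\le2d$ observables.

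If $d\le\varepsilon^{-4}$, apply Proposition 4 with $k=\lceil\sqrt n\rceil$ and the smallest allowed $R$. This gives $a=\tilde O(n^{1/4}/\eta)$ and $b=\tilde O(n^{3/4}/\eta)$. Lemma 3 yields the stated counts.

If $d>\varepsilon^{-4}$, known tools suffice. Singular value transformation [19] block-encodes $\sigma^2K^{-1}/2$ to error $\eta/100$ with $\tilde O(\sigma^{-2})$ queries to $O_K$. With one label query, we can then prepare a state whose flagged component is within $\eta/100$ of $\psi/2$. Take $r=O(\eta^{-2}\log2n)$ copies of this state. Running a Hadamard test for $A_j$ on the flagged part of each copy and thresholding the mean defines a projector $\Lambda_j$. It distinguishes $s_j\ge\tau+\eta$ from $s_j\le\tau$ with error at most $1/(100n)$. Its reflection, controlled on $j$, uses $O(r)$ derivative queries.

The fast OR lemma [9, Lemma 2] gives a test that uses the $r$-fold state once and makes $O(\sqrt n/\xi)$ such reflections. If some $\Lambda_j$ accepts with probability at least $1-\alpha$, where $\alpha\le1/2$, the test accepts with probability at least $(1-\alpha)^2/4-\xi$. If the average acceptance probability of the $\Lambda_j$ is at most $\varphi$, it accepts with probability at most $3n\varphi+\xi$. With $\xi=1/100$, these bounds differ by a constant. The resulting counts are $\tilde O(\varepsilon^{-2})$, $\tilde O(\sigma^{-2}\varepsilon^{-2})$ and $\tilde O(\sqrt d\,\varepsilon^{-2})$. ∎

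**Remark 6.** In Proposition 4 we may instead take $k=\lceil n^{1/3}\rceil$ and the smallest allowed $R\ge kV$. The three counts become $\tilde O(d^{1/3}/\varepsilon)$, $\tilde O(d^{1/3}/(\sigma^2\varepsilon))$ and $\tilde O(\sqrt d/\varepsilon)$. This improves on maximum finding with only a logarithmic increase in derivative queries.

The lower bound rests on a problem about random tables. Its notation is independent of Section 3.3. Let $\Sigma$ be a vector space over $\mathbb F_2$ with $n<|\Sigma|\le2n$, and let $\chi_1,\dots,\chi_n:\Sigma\to\{\pm1\}$ be distinct nontrivial characters. A table $a\in\Sigma^m$ has independent entries. Under $\mathcal P_0$ they are uniform. Under $\mathcal P_j$ they have density $1+\eta\chi_j$ with respect to the uniform distribution.

**Lemma 7 (a planted character).** *Let $0<\eta\le1/2$ and $\ell=\ln2n$. Suppose the table is accessed through $\sum_i|i\rangle\langle i|\otimes O(a_i)$, where the unitaries $O(b)$ satisfy $\|O(b)-O_*\|\le\gamma$ for a fixed unitary $O_*$. Suppose a $Q$-query algorithm accepts with probability at most $0.35$ under $\mathcal P_0$, and at least $0.65$ under each $\mathcal P_j$ with $j\ge1$. Then, for an absolute constant $c>0$,*
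$$\gamma Q\ge c\,\min\Big\{\frac{n^{1/4}}{\eta\sqrt\ell},\ \frac1{\eta^2\ell^2}\Big\}.$$

*Proof.* We will choose a large constant $C_1$ and then a small constant $c$. The letter $C$ denotes constants that depend on neither. Define $\beta\in(0,\pi/12]$ by $\sin2\beta=\eta$, so that $\beta\le\eta$. Put
$$q=\gamma Q,\qquad\lambda=20\beta\ln(2C_1n).$$
Suppose the conclusion fails. Then, for some $C_2$ depending only on $C_1$,
$$q\beta\le\frac{c\,n^{1/4}}{\sqrt\ell},\qquad q\lambda\le cC_2\,n^{1/4}\sqrt\ell,\qquad q\beta^2\le q\lambda^2\le cC_2^2.\tag{4.1}$$
Replacing every query by $O_*$ changes the final state by at most $q$. If $\lambda>1$, then $q\le cC_2^2$, which contradicts the acceptance gap for small $c$. So we may assume $\lambda\le1$.

**Purification.** Give each table entry a register $L^2(\Sigma)$, with the uniform measure. Let $|0\rangle$ be the constant function $1$ and let $|j\rangle=\chi_j$. These vectors are orthonormal. We also write $\chi_j$ for the multiplication operator, and define
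$$P_j=|0\rangle\langle j|,\qquad J_j=P_j^\dagger-P_j,\qquad X_j=\chi_j-P_j-P_j^\dagger.$$
The operator $X_j$ vanishes on $|0\rangle$ and $|j\rangle$, and agrees with $\chi_j$ on their orthogonal complement. Hence
$$\|X_j\|\le1,\qquad J_j+X_j=\chi_j-2P_j,\qquad\sum_jP_j^\dagger P_j\preceq I.\tag{4.2}$$

The distribution $\mathcal P_0$ is purified by $|0\rangle^{\otimes m}$. Since $(\cos\beta+\chi_j\sin\beta)^2=1+\eta\chi_j$, the distribution $\mathcal P_j$ is purified by $(e^{\beta J_j}|0\rangle)^{\otimes m}$. We defer all measurements. Let $\Psi_t$ and $\Psi_t^j$ be the joint states of algorithm and table after $t$ queries in these two cases.

Let $S_j$ be the sum of $X_j$ over all $m$ registers. From now on, $\chi_j$, $P_j$, $J_j$ and $X_j$ act on the register addressed by the query index $i$. Put $\bar S_j=S_j-X_j$. Let $\mathcal O$ be the query operator and $E=\mathcal O-O_*$, so that $\|E\|\le\gamma$. Inverse and controlled queries have the same form. We use three commutation facts.

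- $\bar S_j$ commutes with $\mathcal O$, with $E$, and with all operators on the addressed register.
- $\chi_j$ commutes with $\mathcal O$.
- Any $Z$ built from $\bar S_j$ and operators on the addressed register commutes with $O_*$. Hence $[Z,\mathcal O]=[Z,E]$.

**Step 1: few of the $S_j$ become large under $\mathcal P_0$.** Define
$$w(s)=\frac{\cosh\lambda s}{C_1n+\cosh\lambda s},\qquad W_t=\sum_j\langle\Psi_t,w(S_j)\Psi_t\rangle.$$
Differentiation gives $|w'|\le\lambda w$ and $|w''|\le2\lambda^2w$. In particular, $w(s+u)\le e\,w(s)$ for $|u|\le1$. Also $w(s)\ge1/2$ when $\beta|s|\ge1/20$, and $W_0\le1/C_1$.

Taylor's theorem for the commuting operators $\bar S_j$ and $X_j$ gives
$$w(S_j)=w(\bar S_j)+w'(\bar S_j)\chi_j+Z_j,\qquad Z_j=-w'(\bar S_j)(P_j+P_j^\dagger)+\rho_j.$$
Here $\rho_j$ is a function of $\bar S_j$ and $X_j$ with $|\rho_j|\preceq e\lambda^2w(\bar S_j)$. The first two terms commute with $\mathcal O$, and the operations between queries do not change $W_t$. Therefore
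$$W_{t+1}-W_t=\sum_j\Big(\langle\mathcal O\Psi_t,Z_jE\Psi_t\rangle-\langle E^\dagger\mathcal O\Psi_t,Z_j\Psi_t\rangle\Big).$$

Each of the two sums has the form $\gamma\sum_j\langle\phi,Z_j\phi'\rangle$. The vectors $\phi$ and $\phi'$ do not depend on $j$, and they are images of $\Psi_t$ under contractions that commute with every $\bar S_j$. Any such vector satisfies
$$\sum_j\|w(\bar S_j)^{1/2}\phi\|^2\le eW_t,\qquad\sum_j\|P_j\phi\|^2\le1.\tag{4.3}$$
Using $|w'|\le\lambda\sqrt w$ and Cauchy–Schwarz, we obtain
$$W_{t+1}\le W_t+C\gamma\big(\lambda\sqrt{W_t}+\lambda^2W_t\big).$$
Thus $\sqrt{W_{t+1}}\le(1+C\gamma\lambda^2)\sqrt{W_t}+C\gamma\lambda$. For small $c$, (4.1) gives $e^{Cq\lambda^2}\le2$. Hence $W=\max_{t\le Q}W_t$ satisfies
$$\sqrt W\le2C_1^{-1/2}+Cq\lambda.\tag{4.4}$$

**Step 2: comparison with the planted run.** Fix a twice continuously differentiable function $F$ such that $F$, $F'$ and $F''$ are bounded and $F(u)=e^u$ for $|u|\le1/20$. Then
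$$|(F'-F)(\beta s)|\le C\sqrt{w(s)},\qquad|F(\beta s)-1|\le0.06+C\sqrt{w(s)}.\tag{4.5}$$
Let $\Gamma_j$ be the table operator that applies $F(\beta S_j)$ and then the rotation $e^{\beta J_j}$ on every register. Since $S_j\Psi_0=0$, we have $\Gamma_j\Psi_0=\Psi_0^j$.

The rotations on the unaddressed registers are unitary and commute with $\mathcal O$. By Taylor's theorem and (4.2), the rest of $\Gamma_j$ is
$$e^{\beta J_j}F(\beta\bar S_j+\beta X_j)=F(\beta\bar S_j)(1+\beta\chi_j)-2\beta F(\beta\bar S_j)P_j+\beta(F'-F)(\beta\bar S_j)X_j+O(\beta^2),$$
with the remainder bounded in operator norm. The first term commutes with $\mathcal O$. For the other terms we may replace $\mathcal O$ by $E$ in the commutator. This gives
$$\|[\Gamma_j,\mathcal O]\Psi_t\|\le C\beta\Big(\|P_jE\Psi_t\|+\gamma\|P_j\Psi_t\|+\gamma\|w(\bar S_j)^{1/2}\Psi_t\|\Big)+C\gamma\beta^2.$$

A query increases $\|\Psi^j_t-\Gamma_j\Psi_t\|$ by at most this amount, and the other operations preserve it. Summing over the queries and applying (4.3) with Cauchy–Schwarz yields
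$$\frac1n\sum_j\|\Psi_Q^j-\Gamma_j\Psi_Q\|\le Cq\beta\,\frac{1+\sqrt W}{\sqrt n}+Cq\beta^2.\tag{4.6}$$

**Step 3: the final measurement.** Let $\Pi$ be the accepting projector. It commutes with the table rotations, so
$$\|\Pi\Psi_Q^j\|-\|\Pi\Psi_Q\|\le\|\Psi_Q^j-\Gamma_j\Psi_Q\|+\|(F(\beta S_j)-1)\Psi_Q\|.$$
The left side is at least $\sqrt{0.65}-\sqrt{0.35}>1/5$. Averaging over $j$ and using (4.5) and (4.6) gives
$$\frac15\le0.06+C\sqrt{\frac Wn}+Cq\beta\,\frac{1+\sqrt W}{\sqrt n}+Cq\beta^2.$$

Substitute (4.4) and (4.1), and use $\ln2\le\ell\le4\sqrt n$. The term that determines the exponent $1/4$ is $(q\beta)(q\lambda)/\sqrt n\le c^2C_2$. Altogether, the right side is at most $0.06+CC_1^{-1/2}+C_3c$, where $C_3$ depends only on $C_1$. Choosing $C_1$ large and then $c$ small gives a contradiction. ∎

We now place the table inside a GP model, first in the covariance matrix and then in the labels.

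**Theorem 8 (lower bound).** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $d\ge1$, $\varepsilon\le\varepsilon_0$ and $\sigma^2\le1/10$, and let $N\ge\varepsilon^{-7}$ be a power of two. Any algorithm that solves the selection problem on all inputs satisfying Assumptions 1 and 2 makes, in the worst case,*
$$\Omega\Big(\frac{Q_*}{\log^2(1/\varepsilon)}\Big)\ \text{queries to }O_{\mathbf y}\qquad\text{and}\qquad\Omega\Big(\frac{Q_*}{\sigma^2\log^2(1/\varepsilon)}\Big)\ \text{queries to }O_K.$$
*Each bound holds even if the other two oracles are free.*

*Proof.* Take $n=\min\{d,\lfloor\varepsilon^{-4}\rfloor\}$ and $m=N/(2|\Sigma|)\ge\varepsilon^{-3}/4$. Write $\mathbb R^N=\mathbb R^m\otimes\mathbb R^{2|\Sigma|}$. The basis of the second factor consists of the all-zero state $|*\rangle$, vectors $|b\rangle$ for $b\in\Sigma$, and $|\Sigma|-1$ padding vectors. On the padding we set $K=I/2$ and $K_j=0$. The formulas below describe the remaining coordinates.

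Define
$$K_j=I\otimes\sum_{b\in\Sigma}\chi_j(b)|b\rangle\langle b|\quad(j\le n),\qquad K_j=0\quad(j>n),$$
and put $\mu_j=m^{-1}\sum_i\chi_j(a_i)$. The parameter domain is $\|\theta\|_1\le\sigma^2$, and the selection is made at $\theta=0$.

*Covariance queries.* Let $\hat y=m^{-1/2}\sum_i|i\rangle|*\rangle$ and
$$K(\theta)=3\sigma^2I+\sigma^2\sum_i|i\rangle\langle i|\otimes\big(|*\rangle\langle a_i|+|a_i\rangle\langle*|\big)+\sum_j\theta_jK_j.$$
Then $\sigma^2I\preceq K(\theta)\preceq I/2$. The oracles $O_{\mathbf y}$ and $O_{dK}$ can be chosen independently of the table. We use the block-encoding
$$O_K=\begin{pmatrix}K&\sqrt{I-K^2}\\ \sqrt{I-K^2}&-K\end{pmatrix}.$$
Its power series shows that $K\mapsto\sqrt{I-K^2}$ is $1$-Lipschitz on $\|K\|\le1/2$. Thus $O_K$ has the form required by Lemma 7 with $\gamma=2\sigma^2$, simultaneously for all $\theta$. The unitary $O_*$ is obtained by deleting the table term from $K$.

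In block $i$, at $\theta=0$, the matrix $\sigma^2K^{-1}$ equals $\frac18\begin{pmatrix}3&-1\\-1&3\end{pmatrix}$ on the span of $|*\rangle$ and $|a_i\rangle$. It equals $1/3$ on the other vectors $|b\rangle$. Since $\sum_b\chi_j(b)=0$, formula (2.1) gives, for $j\le n$,
$$g_j=c_*\mu_j,\qquad c_*=\frac1{64}-\frac{\sigma^2m}{24N}\in\Big[\frac1{70},\frac1{64}\Big].$$

*Label queries.* Let $K(\theta)=3\sigma^2I+\sum_j\theta_jK_j$ and $\hat y=m^{-1/2}\sum_i|i\rangle|a_i\rangle$. Only $O_{\mathbf y}$ depends on the table. It consists of Hadamard gates on $i$, followed by one table query that exchanges $|*\rangle$ and $|a_i\rangle$. Lemma 7 applies with $\gamma=2$. Here $g_j=c_*\mu_j$ with $c_*=1/9$.

*The reduction.* In either case put $\eta=10\varepsilon/c_*$. By Hoeffding's inequality, all the $\mu_j$ are within $\eta/10$ of their means except with probability $2ne^{-m\eta^2/200}$. For small $\varepsilon_0$, this probability is at most $0.01$ and $\eta\le1/2$.

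Outside this event, $\|g\|_\infty\le\varepsilon$ under $\mathcal P_0$, and $\|g\|_\infty\ge9\varepsilon$ under each $\mathcal P_j$. A valid output has $|\hat g|\le2\varepsilon$ in the first case and $|\hat g|\ge7\varepsilon$ in the second. Accepting when $|\hat g|>4\varepsilon$ therefore meets the hypotheses of Lemma 7. Since $\eta=\Theta(\varepsilon)$ and $\ell=O(\log(1/\varepsilon))$, both bounds follow. ∎

**Corollary 9.** *Let $\varepsilon$, $\sigma$ and $N$ be as in Theorem 8.*

1. *If $d\le\sigma^{-4}$, the total query complexity of the selection problem, summed over all three oracles, is $\tilde\Theta(Q_*/\sigma^2)$.*
2. *Suppose an $N$-dimensional state is given by a preparation unitary, with inverse and controlled access. Finding and estimating the largest absolute expectation among $d$ block-encoded Hermitian contractions, to accuracy $\varepsilon$, takes $\tilde\Theta(Q_*)$ uses of that unitary in the worst case.*

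*Proof.* For the first claim, $\sqrt d\,Q_*\le Q_*/\sigma^2$, so Theorems 5 and 8 match.

For the second, Proposition 4 uses only the norm bounds and (3.1). These hold when $\psi$ is the prepared state itself, real or complex, so the proof of Theorem 5 applies. For the lower bound, use the label construction with observables $K_j$. Their expectations are $\mu_j$, and the reduction applies with $c_*=1$. ∎

**Remark 10.** Take $d=1$. In [1], an update with scaled step size $\mu_t$ and accuracy $\varepsilon'$ corresponds to $\varepsilon=\Theta(\sigma^4\varepsilon'/\mu_t)$ for standardized labels. In the range of Theorem 8, the single-step counts $\mu_t/(\sigma^4\varepsilon')$ for state preparation and $\mu_t/(\sigma^6\varepsilon')$ for $O_K$ in [1, Theorem 3] are therefore optimal up to logarithmic factors, at constant failure probability.

## 5 Conclusion

In the block-encoding model of [1], the dependence of the label and covariance queries on noise and accuracy is already optimal for one derivative, up to logarithmic factors. The dependence on the number of hyperparameters can be improved. For selecting the steepest coordinate, the factor $d$ can be replaced by $\min\{d^{1/4},1/\varepsilon\}$, and under the hypotheses of Theorem 8 only logarithmic savings remain.

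Several questions are open. The algorithm uses an input-independent reflection whose gate complexity we have not bounded. We do not know whether $\tilde O(d^{1/4}/\varepsilon)$ label queries and $\tilde O(\sqrt d/\varepsilon)$ derivative queries can be achieved together. The lower bound concerns one selection and does not determine the cost of a complete optimization run. Finally, its instances are specially constructed covariance matrices, and its factor $\sigma^{-2}$ relies on block-encoding access. A fixed kernel family such as the Matérn class may admit faster algorithms.

## References

1. J. Hu, J. Li, L. Zhang, S. Jin. A quantum gradient descent algorithm for optimizing Gaussian Process models. arXiv:2503.17780, 2025.
2. C. E. Rasmussen, C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.
3. Z. Zhao, J. K. Fitzsimons, M. A. Osborne, S. J. Roberts, J. F. Fitzsimons. Quantum algorithms for training Gaussian processes. *Phys. Rev. A* 100, 012304, 2019.
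4. D. Lowe, M. S. Kim, R. Bondesan. Assessing quantum advantage for Gaussian process regression. arXiv:2505.22502, 2025.
5. C. Dürr, P. Høyer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014, 1996.
6. E. Bae. Query-optimal quantum minimum finding from numerical estimators. arXiv:2611.26606, 2026.
7. W. J. Huggins, K. Wan, J. McClean, T. E. O'Brien, N. Wiebe, R. Babbush. Nearly optimal quantum algorithm for estimating multiple expectation values. *Phys. Rev. Lett.* 129, 240501, 2022.
8. A. W. Harrow, C. Y.-Y. Lin, A. Montanaro. Sequential measurements, disturbance and property testing. *SODA*, 2017.
9. F. G. S. L. Brandão, A. Kalev, T. Li, C. Y.-Y. Lin, K. M. Svore, X. Wu. Quantum SDP solvers: large speed-ups, optimality, and applications to quantum learning. *ICALP*, 2019. Full version: arXiv:1710.02581.
10. S. Chen, R. O'Donnell, A. Pelecanos, J. Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686, 2026.
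11. A. Nayak, F. Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.
12. A. Ambainis. Quantum walk algorithm for element distinctness. *SIAM J. Comput.* 37, 2007.
13. A. Belovs. Span programs for functions with constant-sized 1-certificates. *STOC*, 2012.
14. A. Belovs. Variations on quantum adversary. arXiv:1504.06943, 2015.
15. A. Belovs, S. Jeffery, D. Yolcu. Taming quantum time complexity. arXiv:2311.15873, 2023.
16. A. Belovs. Quantum algorithms for classical probability distributions. arXiv:1904.02192, 2019.
17. M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO*, 2019.
18. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
19. A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.
20. A. A. Sherstov. Algorithmic polynomials. *STOC*, 2018.
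21. M. Bun, R. Kothari, J. Thaler. The polynomial method strikes back. *STOC*, 2018.

## Appendix A: Construction of the circuit in Lemma 3

We follow the transducer construction of [15] and suppress tensor factors $I$. After rescaling, the hypothesis gives vectors with $\|u_x^r\|^2,\|v_z^r\|^2\le c_r$ and
$$\sum_r\langle u_x^r,(O_x^r-O_z^r)v_z^r\rangle=1.$$
Define
$$\hat O^r=\begin{pmatrix}0&O^{r\dagger}\\O^r&0\end{pmatrix},\qquad w_x^r=\begin{pmatrix}O_x^{r\dagger}u_x^r\\u_x^r\end{pmatrix},\qquad w_z^r=\begin{pmatrix}v_z^r\\-O_z^rv_z^r\end{pmatrix},$$
and take direct sums over $r$. Then $\hat O_xw_x=w_x$, $\hat O_zw_z=-w_z$ and $\langle w_x,w_z\rangle=1$.

Let $S$ be the reflection about the closed span of the vectors $1\oplus w_x$, for $x\in\mathcal X$. Each vector $1\oplus(-w_z)$ is orthogonal to this span. Hence, on every input,
$$S(1\oplus\hat Ow)=(\pm1)\oplus w,$$
with the plus sign on $\mathcal X$ and the minus sign on $\mathcal Z$.

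Let $C$ be a large constant. Choose powers of two $Q_r\in[Cc_r,2Cc_r]$, and put $T=\max_rQ_r$ and $D_r=T/Q_r$. Work in the direct sum of $\mathbb C^T$ and, for each $r$, $D_r$ copies of the space of $w^r$. Consider the vector with entry $T^{-1/2}$ in every coordinate of $\mathbb C^T$ and with $T^{-1/2}w^r$ in every copy. For $t=0,\dots,T-1$, do the following.

1. For each $r$ such that $D_r$ divides $t$, apply $\hat O^r$ to all $D_r$ copies at once.
2. Apply $S$ to coordinate $t$ of $\mathbb C^T$ together with copy $t\bmod D_r$ for each $r$.

This procedure uses $O(Q_r)$ queries to $O^r$. It multiplies the $\mathbb C^T$ component by $\pm1$ and restores all the copies.

The copies have total squared norm at most $\sum_r2c_r/Q_r\le6/C$. If we start from the uniform vector in $\mathbb C^T$ alone, the output is therefore within $2\sqrt{6/C}$ of $\pm$ that vector. A Hadamard test determines the sign with bounded error.

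Finally, the workspace can be made finite-dimensional. The oracles range over a compact set, so $\mathcal X$ and $\mathcal Z$ contain finite $\xi$-nets in operator norm. On these nets the construction needs only finitely many dimensions, and its query counts do not depend on $\xi$. For $\xi$ a small multiple of $1/T$, the same circuit has bounded error on all of $\mathcal X\cup\mathcal Z$. ∎
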